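# The Number of Observer States Needed for a Given Safety Margin on the Double Integrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter that works from noisy measurements must keep the plant away from the boundary of its safe set. We determine how this distance depends on the number $N$ of observer states. The plant is the double integrator with unconstrained input, force disturbance bounded by $\bar d$ and position noise bounded by $\bar v$. The barrier is the affine one used by Agrawal and Panagou.

For $N\ge2$, the best worst-case asymptotic velocity error, in units of $\sqrt{\bar v\bar d}$, lies between $\sqrt{4+1/(N(N+1))}$ and $\sqrt{4+1/(N(N-1))}$. The lower bound covers all nonlinear, time-varying observers with locally Lipschitz dynamics, so none attains the causal optimum $2$. For linear time-invariant observers the best error is $2+(1+o(1))/N^2$, so they need asymptotically twice as many states. In closed loop, we determine to within three the number of states needed to stay safe and asymptotically within a prescribed distance of the boundary.

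## I. Introduction

A safety certificate is useful only if it lets the system operate near its limits. Control Barrier Functions (CBFs) [2] allow this when the state is known. For noisy output feedback, Agrawal and Panagou [1] gave two ways to combine a CBF with an observer. The first shrinks the safe set by a bound on the estimation error. The second selects an input that is safe for every state in an error set. Both give up a layer of the safe set. The observers in [1] have the dimension of the plant, and the relative conservatism of the two methods is left open. We ask how thin the layer can be made on the double integrator of [1], and how many states this takes.

Later work enforces the barrier condition over a given error set more tightly [3] and maintains its feasibility [4]. Functional observers for barrier conditions, including their orders and convergence rates, are studied in [5]. Set-valued observers [6] retain all the information in the measurements, but have no fixed dimension in general.

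Without a limit on memory, the estimation problem is solved. The least worst-case velocity error of a causal estimator is $2\sqrt{\bar v\bar d}$, and a finite difference with lag $2\sqrt{\bar v/\bar d}$ attains it [8, Prop. 3.1, Thm. 4.1]. This goes back to Stechkin's work on approximating differentiation [7], and a sampled version is given in [9]. The finite difference requires a delay line. A tuned two-state high-gain observer gives about $2.43\sqrt{\bar v\bar d}$ [9], [10]. The number of samples needed for minimax reconstruction at a single instant is studied in [11]. We know of no published bound on the number of states needed to maintain a given accuracy for this plant at all times.

This paper supplies such bounds, with sharp leading constants. Theorem 1 treats general observers, Theorem 2 treats linear time-invariant (LTI) observers, and Theorem 3 transfers both results to safe control. Section IV compares the two methods of [1] on this plant. Several tools are borrowed. Applying the Borsuk–Ulam theorem to continuous encodings follows [12], and the eigenvalue count in Theorem 2 follows Landau [13]. Lemma 2 extends an inequality of Bohman [14]. Damped trigonometric densities are used to approximate delays in [15], [16].

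## II. Preliminaries and Background

*Notation.* The Lebesgue measure of $U\subset\mathbb R$ is $|U|$. A signed measure $\mu$ has positive and negative parts $\mu_\pm$ and total variation $\|\mu\|$. For integers $k\ge2$,
$$
\varphi_k=\sqrt{4+\frac1{k(k-1)}}=\frac{2k-1}{\sqrt{k(k-1)}}.
$$

### 1) System

Consider
$$
\dot x_1=x_2,\qquad \dot x_2=u+d,\qquad y=x_1+v, \tag{1}
$$
with $u\in\mathbb R$. The signals $d,v$ are *admissible* if they are piecewise continuous, $|d|\le\bar d$ and $|v|\le\bar v$, where $\bar d,\bar v>0$ are known. This is the first example of [1], with the disturbances of that paper's general model. We measure length in units of $\bar v$ and time in units of $\sqrt{\bar v/\bar d}$. Then $\bar d=\bar v=1$, and the unit of velocity is $\sqrt{\bar v\bar d}$.

An *observer-controller with $N$ states* is
$$
\dot\xi=p(t,\xi,y,u),\qquad u=\pi(t,\xi,y),\qquad \xi\in\mathbb R^N. \tag{2}
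$$
The maps are piecewise continuous in $t$ and locally Lipschitz in the other arguments, locally uniformly in $t$. An *observer* consists of the first equation and an arbitrary read-out $z=z(t,\xi,y)$. Solutions must exist for all $t\ge0$ and all admissible $d,v$. We call either object *LTI* if its maps are linear with constant matrices, up to additive functions of time. The interconnections of [1] have $N=2$.

### 2) Safety

Placing the wall at the origin, the barrier of [1] and its safe set are
$$
h(x)=-x_2-\alpha x_1,\qquad \mathcal S=\{x:h(x)\ge0\}.
$$
We fix $\alpha\ge0$ and write $\sigma=x_2+\alpha x_1$. All results concern $\mathcal S$, the set that the theorems of [1] render invariant, rather than the position constraint alone.

**Definition 1.** For given initial conditions and $u\equiv0$, the *error* of an observer is
$$
\sup_{d,v}\ \limsup_{t\to\infty}|z(t)-\sigma(t)|.
$$
Its infimum over observers with $N$ states and over initial conditions is $E_N$. For $\alpha=0$ it is the velocity error.

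**Definition 2.** For given initial conditions, an observer-controller is *safe* if $h(x(t))\ge0$ for all $t\ge 0$ and all admissible $d,v$. Its *standoff* is
$$
\sup_{d,v}\ \limsup_{t\to\infty}h(x(t)).
$$
The infimum of the standoff over safe observer-controllers with $N$ states and over initial conditions is $W_N$.

The corresponding infima over LTI designs are $E_N^{\rm LTI}$ and $W_N^{\rm LTI}$. These definitions allow the initial state to be known exactly, which strengthens the lower bounds.

### 3) Control Barrier Functions

Take a linear class-$\mathcal K$ function with slope $\gamma>0$. *Approach 1* of [1] uses an estimate with $\|x-\hat x\|\le M$. For constant $M$, it enforces
$$
\tfrac{d}{dt}h(\hat x)\ge-\gamma\,(h(\hat x)-\gamma_hM),\qquad \gamma_h=\sqrt{1+\alpha^2}. \tag{3}
$$
*Approach 2* uses a set $\mathcal P(t)$ known to contain $x(t)$. With tuning function $\kappa\equiv1$, it enforces
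$$
-\alpha x_2'-u-1\ge-\gamma h(x')\quad\text{for all }x'\in\mathcal P(t)\cap\mathcal S. \tag{4}
$$

**Problem 1.** Determine how small the error and the standoff can be with $N$ states, whether or not the design uses (3) or (4).

Our lower bounds use the following test motions. A *profile* is a compactly supported, $C^1$, piecewise $C^2$ function $q:[0,\infty)\to\mathbb R$ with $q(0)=1$ and $|q''|\le1$. The motion $x_1(t)=q(t^*-t)$ starts from rest, is produced by an admissible $d$, and reaches $\sigma(t^*)=\alpha-q'(0)$. One example is
$$
q_*(\tau)=\begin{cases}(\tau-2)^2/2-1,&0\le\tau\le3,\\ -(4-\tau)^2/2,&3\le\tau\le4,\\ 0,&\tau\ge4.\end{cases}
$$
Since $|q_*|\le1$, noise can hide both of the motions $\pm q_*(t^*-t)$. This is the argument of [8], and it gives the lower bound $\alpha+2$ on the error of every causal estimator.

## III. Main Results

### A. Nonlinear and Time-Varying Observers

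A motion slightly faster than $q_*$ cannot be hidden completely, but its trace in the measurement can be confined to one short interval. Fix $k\ge2$ and let
$$
\Delta=\frac{2}{\sqrt{k(k-1)}},\qquad\text{so that}\qquad \varphi_k=(k-\tfrac12)\Delta .
$$
Let $b$ be the $\Delta$-periodic function equal to $t(\Delta-t)/2$ on $[0,\Delta]$. It is even, and
$$
0\le b(t)\le\min\{\Delta^2/8,\ \tfrac\Delta2\operatorname{dist}(t,\Delta\mathbb Z)\},\qquad \Delta^2/8\le 1/4.
$$

**Lemma 1.** *There is a profile $q_k$ with $q_k'(0)=-\varphi_k$ such that $q_k=-1-b$ on $J=[(k-1)\Delta,k\Delta]$ and $|q_k|\le1-b$ outside $J$.*

*Proof.* On $[0,k\Delta]$, put
$$
q_k(\tau)=1-\varphi_k\tau+\tfrac12\tau^2=-1+\tfrac12\big(\tau-(k-1)\Delta\big)(\tau-k\Delta).
$$
This equals $-1-b$ on $J$. For $0\le\tau\le(k-1)\Delta$, the two expressions give
$$
1-q_k\ge\tfrac\Delta2\tau\ge b,\qquad 1+q_k\ge\tfrac\Delta2\big((k-1)\Delta-\tau\big)\ge b.
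$$
On $[k\Delta,(k+\frac12)\Delta]$, put $q_k=-1+b$. Both slopes at $k\Delta$ equal $\Delta/2$, and this piece ends at $-1+\Delta^2/8$ with zero slope. From there, move monotonically to rest at $0$, using $q_k''=1$ and then $q_k''=-1$. On this last part $|q_k|\le1-\Delta^2/8\le1-b$. ∎

**Theorem 1.** *Consider system (1), and let $k\ge2$.*

*(i) Every observer with fewer than $k$ states has error at least $\alpha+\varphi_k$, from any initial conditions.*

*(ii) For every $r>\varphi_k$, there is a linear periodic observer with $k$ states whose velocity estimate satisfies, for every input and all admissible $d,v$,*
$$
|\hat x_2(t)-x_2(t)|\le r+C_0e^{-ct}. \tag{5}
$$
*Here $c>0$, and $C_0$ is uniform over bounded sets of initial conditions. If $x(0)$ is known, $\xi(0)$ can be chosen so that $C_0=0$.*

*Consequently, for $N\ge2$,*
$$
\alpha+\varphi_{N+1}\le E_N\le\alpha+\varphi_N,\qquad E_N=\alpha+2+\frac1{4N^2}+O(N^{-3}).
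$$

*Proof.* *First, we find two measurements that the observer confuses.* Choose $H\ge k\Delta$ such that $q_k$ vanishes on $[H,\infty)$. Start from any time and any states reached by the plant and the observer. Shift time so that this starting time is $-H$. Let $\ell(t)$ be the affine function that continues the current position at the current velocity.

For $i=0,\dots,k-1$, let $I_i=[(i-k)\Delta,(i-k+1)\Delta]$. For $\zeta$ on the boundary of the cube $[-1,1]^k$, define
$$
y_\zeta=\ell+\zeta_i\,b\ \text{ on each } I_i,\qquad y_\zeta=\ell\ \text{ elsewhere}.
$$
Each $y_\zeta$ is an admissible measurement of the motion $\ell$. Hence the observer state at time $0$ exists, and it depends continuously on $\zeta$.

The Borsuk–Ulam theorem says that a continuous map from the $(k-1)$-sphere to $\mathbb R^N$, with $N<k$, identifies two antipodal points. So for some $\zeta$, the signals $y_\zeta$ and $y_{-\zeta}$ give the same state at time $0$. They coincide for $t\ge0$, and therefore give the same read-out for all $t\ge0$.

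*Second, we force an error.* Choose $i$ with $|\zeta_i|=1$ and put $t^*=i\Delta\ge0$. On $[-H,t^*]$, consider the motions
$$
x_1^\pm(t)=\ell(t)\mp\zeta_i\,q_k(t^*-t).
$$
Both start from the given plant state and have acceleration at most $1$ in magnitude. We have $t\in I_i$ exactly when $t^*-t\in J$, and $b(t)=b(t^*-t)$. Lemma 1 thus gives
$$
|y_{\pm\zeta}-x_1^\pm|=1\ \text{ on }I_i,\qquad |y_{\pm\zeta}-x_1^\pm|\le b+(1-b)=1\ \text{ elsewhere}.
$$
So $y_{\pm\zeta}$ is an admissible measurement of $x_1^\pm$.

The two values of $\sigma(t^*)$ differ by $2(\alpha+\varphi_k)$, while the read-outs agree. One run therefore has error at least $\alpha+\varphi_k$ at $t^*$. Keep that run and repeat the construction from $t^*$. Each round lasts at least $H$, so this defines one admissible run on which the error recurs indefinitely. This proves (i).

*Finally, we construct the observer.* It is a continuous-time circular buffer. For $0<\eta<\min\{1,\Delta\}$, let $\lambda$ be $k\Delta$-periodic, equal to $0$ on $[0,k\Delta-\eta)$ and to $\eta^{-2}$ on $[k\Delta-\eta,k\Delta)$. Define the positive periodic functions
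$$
\tau(t)=\int_0^\infty e^{-\int_{t-\theta}^t\lambda}\,d\theta,\qquad m(t)=\int_0^\infty\theta\, e^{-\int_{t-\theta}^t\lambda}\,d\theta .
$$
They satisfy $\dot\tau=1-\lambda\tau$ and $\dot m=\tau-\lambda m$. By dominated convergence, $\tau(0)$ and $m(0)$ tend to $0$ with $\eta$. Hence, uniformly on $[0,k\Delta-\eta)$,
$$
\tau(t)=t+o(1),\qquad m(t)=t^2/2+o(1).
$$

For $j=0,\dots,k-1$, let $\lambda_j,\tau_j,m_j$ be these functions delayed by $j\Delta$, and set
$$
\dot\xi_j=\lambda_j(y-\xi_j)-\tau_ju .
$$
The variable $e_j=\xi_j-x_1+\tau_jx_2$ obeys $\dot e_j=-\lambda_je_j+\lambda_jv+\tau_jd$. The function $1+m_j$ solves this equation for $v=d=1$. Therefore
$$
|e_j(t)|\le1+m_j(t)+|e_j(0)|\,e^{-\int_0^t\lambda_j}.
$$

At each time, exactly one $j$ has its phase $\theta=(t-j\Delta)\bmod k\Delta$ in $[(k-1)\Delta-\eta,\,k\Delta-\eta)$. Use that register to form
$$
\hat x_2=\frac{y-\xi_j}{\tau_j}=x_2+\frac{v-e_j}{\tau_j}.
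$$
Apart from the transient, its error is at most $(2+m_j)/\tau_j=2/\theta+\theta/2+o(1)$. The convex function $2/\theta+\theta/2$ equals $\varphi_k$ at both ends of $J$, so (5) holds for small $\eta$. The read-out $z=\hat x_2+\alpha y$ then has error at most $\alpha+r$. ∎

*Remark 1.* Given $r>2$, let $k(r)$ be the least integer $k\ge2$ with $k(k-1)>1/(r^2-4)$. The least $N\ge1$ for which some observer has error below $\alpha+r$ is either $k(r)-1$ or $k(r)$.

*Remark 2.* Suppose that position takes values in $\mathbb R^n$, and that $d$, $v$ and the error are measured in one norm. Replace the cube by a product of $k$ unit balls and use vector registers. The same proof shows that fewer than $nk$ states force error at least $\alpha+\varphi_k$, while $nk$ states achieve every larger value.

### B. Linear Time-Invariant Observers

The observer used for this plant in [1] is LTI. To bound that class, we need an uncertainty inequality. Bohman [14] proved it for Fourier transforms supported in $[-\Omega,\Omega]$. Here only the measure of the support is available.

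**Lemma 2.** *Let $\nu$ be a probability measure on $\mathbb R$ with $\int x^2d\nu=s^2<\infty$, $s\ge0$, and let $G(\omega)=\int e^{-i\omega x}d\nu$. If $|\{G\ne0\}|\le2\Omega<\infty$, then $s\ge\pi/\Omega$.*

*Proof.* Suppose otherwise, and choose $\Lambda>\Omega$ with $s\Lambda<\pi$.

The function $\cos x+x^2/\pi$ decreases on $[0,\pi/2]$ and increases afterwards. Thus $\cos x\ge\pi/4-x^2/\pi$ for all $x$, and $\operatorname{Re}G>0$ on $[0,\Lambda/2]$.

Let $U$ consist of the points of $(\Lambda/2,\infty)$ at which $G$ is nonzero or has an isolated zero. The set $\{G\neq0\}$ is symmetric, and isolated zeros are countable. Hence $|U|\le\Omega-\Lambda/2<\Lambda/2$. Since $G$ is $C^2$, Taylor's formula gives $G=G'=G''=0$ on $(\Lambda/2,\infty)\setminus U$.

The set of $\beta\in(\Lambda/2,\Lambda)$ that have a positive integer multiple in $U$ has measure at most
$$
\int_U\ \sum_{\omega/\Lambda<j<2\omega/\Lambda}\frac1j\ d\omega\le|U|<\Lambda/2 .
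$$
Indeed, if $j_0$ is the first index in the sum, then all indices are below $2j_0$, so the sum is at most $1$. There is therefore a $\beta\in(\Lambda/2,\Lambda)$ with $G(j\beta)=G''(j\beta)=0$ for all integers $j\ne0$.

Project $\nu$ and $x^2\nu$ to the circle $\mathbb R/(2\pi/\beta)\mathbb Z$. All their nonconstant Fourier coefficients vanish. The projections are thus uniform, with masses $1$ and $s^2$. Let $Y$ be the set of points within a small distance $\eta$ of an odd multiple of $\pi/\beta$. Then $\nu(Y)>0$, and
$$
s^2\nu(Y)=\int_Yx^2d\nu\ge(\pi/\beta-\eta)^2\nu(Y).
$$
Letting $\eta\to0$ gives $s\ge\pi/\beta>\pi/\Lambda$, a contradiction. ∎

**Theorem 2.** *For system (1), as $N\to\infty$,*
$$
E_N^{\rm LTI}=\alpha+2+\frac{1+o(1)}{N^2}.
$$
*The upper bound is achieved by stable LTI observers that satisfy (5) with $r=2+(1+o(1))/N^2$.*

*Proof.* *First, we show that a nearly optimal observer approximates a delay.* Consider an LTI observer with finite error $\alpha+2+\delta$. Its impulse response from $y$ to $z$ is a measure $\mu$, consisting of a possible atom at $0$ and a density $g(\tau)=Ce^{A\tau}B$.

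Subtracting runs with opposite $(d,v)$ removes initial conditions and offsets, and preserves the error bound. With $d=0$, every bounded noise gives a bounded output, so $g$ is integrable.

Apply a test motion $q(t^*-t)$ with a compactly supported noise signal. Then return the plant to rest at zero, and repeat after longer and longer pauses. The effect of earlier tests tends to zero because $g$ is integrable. Maximizing over the noise gives
$$
\alpha+2+\delta\ge\alpha-q'(0)-\int q\,d\mu+\|\mu\|.
$$
Equivalently, every profile $q$ satisfies
$$
\delta\ge-q'(0)-2+\int(1-q)\,d\mu_++\int(1+q)\,d\mu_- . \tag{6}
$$

Take a sequence of observers with $N\to\infty$ and $N^2\delta\to c_*<\infty$. We must show that $c_*\ge1$. For $q=q_*$, both integrands in (6) are nonnegative. Thus, for each fixed $\theta\in(0,1)$,
$$
\mu_+([\theta,\infty))\to0,\qquad \mu_-(\{|\tau-2|\ge\theta\})\to0,\qquad \int_1^3(\tau-2)^2d\mu_-\le2\delta. \tag{7}
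$$

Next take $q=q_k$. Lemma 1 gives $q_k\le1$ and $1+q_k\ge-\Delta^2/8=-(\varphi_k^2-4)/2$. Hence (6) yields $\liminf\|\mu_-\|\ge2/(\varphi_k+2)$ for every $k$. Together with (7), this shows that $M_N=\mu_-([1,3])$ satisfies $\liminf M_N\ge1/2$.

Let $f$ be the probability density obtained by restricting $\mu_-/M_N$ to $[1,3]$. Let $\nu_N$ be the law of $N(\tau-2)$ under $f$. By (7), its second moment is at most $4c_*+o(1)$. Along a subsequence, $\nu_N$ converges weakly to a probability measure $\nu$ with
$$
\int x^2d\nu\le4c_* . \tag{8}
$$
The Fourier transforms $G_N$ converge locally uniformly to the transform $G$ of $\nu$.

*Second, we show that $|\{G\ne0\}|\le\pi$.* On $L^2(\mathbb R)$, let $F$ be convolution with $f(2+\cdot)$. Its Fourier multiplier is $G_N(\omega/N)$. Let $P$ be multiplication by the indicator of $I=[\theta,2-\theta]$, and define
$$
(R\phi)(t)=-\frac{\mathbf 1_I(t)}{M_N}\int_0^2g(2+t-t')\,\phi(t')\,dt' .
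$$
The factorization $g(2+t-t')=Ce^{A(2+t)}e^{-At'}B$ shows that $R$ has rank at most $N$.

For $t\in I$ and $t'\in[0,2]$, the argument of $g$ is at least $\theta$. By (7), $f+g/M_N$ tends to $0$ in $L^1[\theta,\infty)$. For $t\in I$ and $t'\notin[0,2]$, we have $|t-t'|\ge\theta$, and the corresponding mass of $f$ tends to $0$. Young's inequality therefore gives $\|PF-R\|\to0$.

Fix a compact set $\mathcal K\subset\{G\ne0\}$. Let $\Pi$ and $Q$ have the multipliers $\mathbf 1_{\mathcal K}(\omega/N)$ and $\mathbf 1_{\mathcal K}(\omega/N)/G_N(\omega/N)$. The norms of $Q$ are bounded for large $N$, and $FQ=\Pi$. Hence $\|P\Pi-RQ\|\to0$. If $1\ge\lambda_1\ge\lambda_2\ge\dots\ge0$ are the eigenvalues of $P\Pi P$, it follows that $\lambda_{N+1}\to0$.

The kernel of $\Pi$ is $N\chi(N(t-t'))$, where $\chi$ is the inverse Fourier transform of $\mathbf 1_{\mathcal K}$ and $\int|\chi|^2=|\mathcal K|/2\pi$. Integrating the squared modulus of this kernel over $I\times\mathbb R$ and over $I\times I$ gives, respectively,
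$$
\sum_i\lambda_i=\frac{N|I||\mathcal K|}{2\pi},\qquad \sum_i\lambda_i^2=\frac{N|I||\mathcal K|}{2\pi}+o(N).
$$
On the other hand,
$$
\sum_i\lambda_i^2\le N+\lambda_{N+1}\sum_i\lambda_i=N+o(N).
$$
Thus $(2-2\theta)|\mathcal K|\le2\pi$. Since $\theta$ and $\mathcal K$ were arbitrary, $|\{G\ne0\}|\le\pi$. Lemma 2 gives $\int x^2d\nu\ge4$, so (8) gives $c_*\ge1$.

*Third, we reduce the upper bound to the choice of a density.* Let $f(\tau)=Ce^{A\tau}B$ now be any probability density on $[0,\infty)$ with $A$ Hurwitz. Denote its first two moments by $m_1,m_2$, and set
$$
\dot\xi=A\xi+By-A^{-2}Bu,\qquad \hat x_2=(y-C\xi)/m_1 .
$$
We have $CA^{-1}B=-1$ and $CA^{-2}B=m_1$. So $e=\xi+A^{-1}Bx_1+A^{-2}Bx_2$ satisfies
$$
\dot e=Ae+Bv+A^{-2}Bd,\qquad \hat x_2-x_2=(v-Ce)/m_1 .
$$
The impulse response from $v$ to $Ce$ is $f$. The response from $d$ is $\int_\tau^\infty(t-\tau)f(t)\,dt$, which is nonnegative and has integral $m_2/2$. Hence (5) holds with
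$$
r=\frac{2+m_2/2}{m_1}=2+\frac{S}{2m_1},\qquad S=\int_0^\infty(\tau-2)^2f(\tau)\,d\tau. \tag{9}
$$
Since $S\to0$ implies $m_1\to2$, it suffices to obtain $S\le(4+o(1))/N^2$ with $N$ states.

*Finally, we construct the density.* Fix $T>2$ and a real nonzero $\psi\in C_c^\infty(0,1)$. Put $n=\lfloor(N-1)/2\rfloor$ and $x=2\pi n(\tau-2)/T$. On $\tau\ge0$, let $f$ be proportional to
$$
n^{-3x/(2\pi n)}F_n(x),\qquad F_n(x)=\Big|\frac1n\sum_{j=0}^n\psi(j/n)\,e^{ijx/n}\Big|^2 .
$$
This is a decaying exponential times a real trigonometric polynomial of degree at most $n$. It has a Hurwitz realization with $2n+1\le N$ states.

Let $\Psi(x)=\int\psi(w)e^{iwx}dw$, a Schwartz function. Poisson summation gives $F_n(x)=|\sum_l\Psi(x-2\pi nl)|^2$. Thus $F_n\to|\Psi|^2$ pointwise, and
$$
F_n(x)\le C_1\big(1+\operatorname{dist}(x,2\pi n\mathbb Z)\big)^{-8}
$$
with $C_1$ independent of $n$.

The range $\tau\ge0$ is $x\ge-4\pi n/T$. On $[-4\pi n/T,\pi n]$, the distance above is at least $\min\{1,T/2-1\}\,|x|$. The exponential factor there is at most $(1+|x|)^3$, because $n^w\le1+nw$ for $0\le w\le1$. Dominated convergence therefore applies on this interval to the mass and to the second moment in $x$. On each later interval $|x-2\pi nl|\le\pi n$, $l\ge1$, the same bounds give a contribution $O(l^2n^{2-3l})$. The sum of these contributions tends to $0$.

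By Plancherel's identity,
$$
N^2S\ \longrightarrow\ \frac{T^2}{\pi^2}\,\frac{\int x^2|\Psi|^2}{\int|\Psi|^2}=\frac{T^2}{\pi^2}\,\frac{\int(\psi')^2}{\int\psi^2}.
$$
This limit approaches $4$ as $T\to2$ and $\psi\to\sin(\pi\,\cdot)$ in $H^1_0(0,1)$. A diagonal choice completes the proof. ∎

*Remark 3.* As $\varepsilon\to0$, reaching error $\alpha+2+\varepsilon$ takes $(\frac12+o(1))\varepsilon^{-1/2}$ states in general, and $(1+o(1))\varepsilon^{-1/2}$ states with an LTI observer.

*Remark 4.* Densities $Ce^{A\tau}B$ with $A$ of size $N$ are the matrix-exponential distributions of order $N$. Their least squared coefficient of variation has been studied numerically [15]. Theorem 2 shows that it is $(1+o(1))/N^2$. Indeed, after scaling to $m_1=2$, this coefficient equals $r-2$ in (9), which gives the lower bound. The density just constructed gives the upper bound.

### C. Safe Observer-Controllers

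A controller need not form an estimate, and it can store information by moving the plant. The next proof shows that this is worth at most two states.

**Theorem 3.** *For system (1) with safe set $\mathcal S$ and every $N\ge2$,*
$$
2(\alpha+\varphi_{N+3})\le W_N\le2(\alpha+\varphi_N).
$$
*Moreover, as $N\to\infty$,*
$$
W_N=2(\alpha+2)+\frac1{2N^2}+O(N^{-3}),\qquad W_N^{\rm LTI}=2(\alpha+2)+\frac{2+o(1)}{N^2}.
$$
*The upper bounds can be approached from any prescribed bounded set of initial states in $\mathcal S$.*

*Proof.* *First, we turn a controller into an observer.* Suppose (2) is safe with standoff $W<\infty$. Let $\ddot a=u$ with $a(0)=\dot a(0)=0$. Then $s=x_1-a$ is a motion of (1) with zero input, and $w=y-a=s+v$ is its measurement.

Substitute $y=w+a$ in (2). The variables $(\xi,a,\dot a)$ then form a system with $N+2$ states driven by $w$. Give it the read-out $z=-\dot a-\alpha a-W/2$. Then
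$$
z-(\dot s+\alpha s)=h(x)-W/2 .
$$
Since $h\ge0$ and $\limsup h\le W$, this observer has error at most $W/2$. It is LTI whenever (2) is. Hence $W_N\ge2E_{N+2}$ and $W_N^{\rm LTI}\ge2E_{N+2}^{\rm LTI}$. Theorems 1 and 2 give the lower bounds.

*Second, we turn an observer into a controller.* Take an observer satisfying (5) on the prescribed initial set, and put $\rho(t)=r+C_0e^{-ct}$. The quantity
$$
\underline h=-\hat x_2-\alpha y-\rho-\alpha
$$
satisfies $h-2(\alpha+\rho)\le\underline h\le h$. Define
$$
\bar u=-\alpha(\hat x_2+\rho)-1+\gamma\underline h .
$$
Any input $u\le\bar u$ gives $\dot h=-\alpha x_2-u-d\ge-\gamma h$, and is therefore safe. For $u=\bar u$ we also have
$$
\dot h\le2(1+\alpha\rho)-\gamma\big(h-2(\alpha+\rho)\big).
$$
The standoff is thus at most $2(\alpha+r)+2(1+\alpha r)/\gamma$. No state has been added, and the controller is LTI if the observer is. Letting $\gamma\to\infty$ and using the observers of Theorems 1 and 2 gives the upper bounds. ∎

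*Remark 5.* For $r>2$, the least number of states that achieves a standoff below $2(\alpha+r)$ lies between $k(r)-3$ and $k(r)$. No observer-controller of the form (2) attains the limit $2(\alpha+2)$.

*Remark 6.* Given a desired input $\pi_{des}$, the rule $u=\min\{\pi_{des},\bar u\}$ is the quadratic program of [1, Thm. 3] for the box $[y-1,y+1]\times[\hat x_2-\rho,\hat x_2+\rho]$. The upper bounds are therefore approached by keeping that filter active, raising its gain and changing its observer.

## IV. Examples and Comparisons

### 1) Small Observers

Take $\alpha=0$. The Luenberger observer in [1] has gain $(2\theta,2\theta^2)$ for a design parameter $\theta>0$. Up to sign, its velocity error has impulse responses $\frac d{dt}(2\theta e^{-\theta t}\sin\theta t)$ from $v$ and $\frac d{dt}(\theta^{-1}e^{-\theta t}\cos\theta t)$ from $d$. Adding their $L^1$ norms gives the error
$$
\frac{2\sqrt2\,e^{-\pi/4}}{1-e^{-\pi}}\,\theta+\Big(1+\frac{\sqrt2\,e^{-3\pi/4}}{1-e^{-\pi}}\Big)\frac1\theta ,
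$$
whose minimum is about $2.48$. Theorem 1 gives the following bounds, rounded to four decimals.

| States $N$ | Lower bound on $E_N$ | Upper bound on $E_N$ |
|---|---|---|
| 2 | 2.0412 | 2.1213 |
| 3 | 2.0207 | 2.0412 |
| 5 | 2.0083 | 2.0125 |
| 10 | 2.0023 | 2.0028 |

Most of the possible improvement is thus available with two states. Coming within $1\%$ of the causal optimum takes 4 or 5 states, within $0.1\%$ takes 11 or 12, and within $0.01\%$ takes 35 or 36.

### 2) Comparison of the Two Approaches

The next result compares the methods of [1] on this plant, using the standoff as the measure and a common slope $\gamma$.

**Proposition 1.** *Consider system (1), and fix $\gamma>0$.*

*(i) Every safe causal controller satisfying (4), with any valid causally computed sets $\mathcal P(t)$, has standoff at least $2(\alpha+2)+(2\alpha+1)/\gamma$.*

*(ii) For every $k\ge2$ and $\varepsilon>0$, some observer-controller with $k+2$ states satisfies (3), is safe from a suitable known initial state, and has standoff below $2(\alpha+\varphi_k)+\varepsilon$.*

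*Proof.* (i) From any time $t_0$, let $d=v=0$. For $t\ge t_0+4$, adding either motion $\pm q_*(t-\cdot)$ and cancelling it with noise leaves the measurements and inputs unchanged. Hence $x(t)\pm(1,2)\in\mathcal P(t)\cap\mathcal S$. Applying (4) at $x(t)+(1,2)$ gives
$$
\dot h\ge-\gamma(h-\alpha-2)+2\alpha+1 .
$$
So $\liminf h\ge\alpha+2+(2\alpha+1)/\gamma$ on the undisturbed run. The run ending at $x(t)-(1,2)$ has a value of $h$ larger by $\alpha+2$. Choose that run for a large $t$, and repeat with tolerances tending to zero.

(ii) Take $\hat x_2$ from Theorem 1, with $C_0=0$ and $r$ close to $\varphi_k$. Add the two states
$$
\dot{\tilde x}=(\hat x_2,u)+K\big((y,\hat x_2)-\tilde x\big),\qquad \tilde x(0)=x(0).
$$
The error $e=\tilde x-x$ stays in the box $|e_1|\le1+r/K$, $|e_2|\le r+1/K$. The maximum of $|\nabla h\cdot e|$ on this box is $E=\alpha+r+(\alpha r+1)/K$.

In (3), use the shifted estimate $\tilde x+\beta\nabla h/\gamma_h$, and let $M$ be the maximum of $\|e+\beta\nabla h/\gamma_h\|$ over the box. As $\beta\to\infty$,
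$$
\gamma_hM-\gamma_h\beta=E+O(1/\beta),\qquad \gamma_hM-\gamma_h\beta\ge E .
$$
Start with $h(x(0))\ge\gamma_hM-\gamma_h\beta$, and enforce (3) with equality. Then $h(\tilde x)$ stays at or above $\gamma_hM-\gamma_h\beta$ and converges to it. Since $|h(x)-h(\tilde x)|\le E$, the system is safe with standoff at most $2E+O(1/\beta)$. Taking $K$ and $\beta$ large proves the claim. ∎

Thus, at any fixed $\gamma$, Approach 1 with a suitable observer has a smaller standoff than (4) permits with any observer. That observer uses extra states and a large gain. The advantage vanishes as $\gamma\to\infty$, by the proof of Theorem 3.

## V. Conclusion

For the disturbed double integrator with an affine barrier, the number of states needed for a given estimation error is determined to within one, and the number needed for a given safe standoff to within three. Locally Lipschitz designs of finite dimension never reach the causal limit, and LTI designs need asymptotically twice as many states as periodic ones to approach it. The exact values of $E_N$ and $W_N$ at each $N$ remain open, as do the corresponding laws for longer integrator chains and for bounded inputs.
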